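\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lra}{$k$-{\sf LRA}$_p$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}{\hat\sigma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Top}{Top}

\begin{document}

\title{A Polynomial-Time $\tilde O(k^{2/3})$-Approximation for $\ell_1$
Low-Rank Approximation, with an Extension to $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of a matrix by one of rank at most $k$ under the
entrywise $\ell_p$ error, where $1\le p<2$ and $k$ is part of the input. For
$p=1$ we give a randomized polynomial-time $\tilde O(k^{2/3})$-approximation.
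For general $p$ the ratio is $\tilde O(k^{\alpha_p})$, where
$\alpha_p=(\frac1p-\frac12)\max\{\frac43,\frac{5p}{2p+2},p\}$. The output uses
no extra rank, and the ratio does not depend on the dimensions of the matrix.
The main step combines a rescaling of the rows with an enumeration of dual
certificates, in the style of algorithms for dense subgraphs.
\end{abstract}

\section{Introduction}

Given an $n\times m$ matrix $A$ and an integer $k$, the $\ell_p$ low-rank
approximation problem asks for a matrix of rank at most $k$ that is closest to
$A$ in the entrywise $\ell_p$ norm. The singular value decomposition (SVD)
solves the case $p=2$. Smaller values of $p$, and $p=1$ above all, are used when
the data contain outliers, since a few large errors then have less influence on
the fit.

This robustness has a computational cost. For $p=1$ the problem is NP-hard
already at rank one~\cite{GV}. Chierichetti, Gollapudi, Kumar, Lattanzi,
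Panigrahy, and Woodruff~\cite{CGKLPW} gave approximation algorithms for all
$p\ge1$ that trade off the ratio, the running time, and the output rank. They
obtain ratio $k+1$ in time $m^k\poly(nm)$, and ratio $O(k)$ in polynomial time
with rank $O(k\log m)$. When both polynomial time and rank $k$ are required,
their ratio is $(k\log m)^{O(p)}$. This last setting is the subject of the
present paper. To our knowledge, no published algorithm in this setting has
ratio $o(k)$ for $p=1$.

\subsection{Our Contributions}

For every fixed $1\le p<2$ we give a randomized algorithm that runs in time
$\poly(nm)$ for all $k$, outputs a matrix of rank at most $k$, and has
approximation ratio $O(k^{\alpha_p}\log^4(2k))$ (Theorem~\ref{thm:main}). Here
\begin{equation}\label{eq:alpha}
\alpha_p=\Big(\frac1p-\frac12\Big)\max\Big\{\frac43,\ \frac{5p}{2p+2},\ p\Big\}.
\end{equation}
Thus $\alpha_1=2/3$, and $\alpha_p=1-p/2$ for $p\ge3/2$. Since $\alpha_p<1/p$,
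for large $k$ this is also better than the ratios $k+1$ and $(k+1)^{1/p}$ proved
in~\cite{CGKLPW,DWZZR} for exhaustive search over all sets of $k$ columns.

We outline the method for $p=1$. We first reduce to an $N\times N$ matrix with
$N=\tilde O(k)$. The reduction may change the optimum considerably. However, it
preserves up to a constant a bound on the singular values of the matrix under
the best rescaling of its rows and columns, and that bound is all we use
afterwards. The losses of the two stages therefore add instead of multiplying.

Next we discard $N-k$ orthogonal directions greedily. We measure the discarded
part by the sum of the Euclidean norms of its rows, which costs a factor
$\sqrt N$. Suppose that $t$ directions remain to be discarded. We write down
$2N$ concave functions of the row weights and show that many of them are large
at the unknown optimal weights. Any weights that make many of them large reveal
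directions that are cheap to discard. In the hardest case, the further loss is
the square root of the least of
\[
N/t,\qquad t,\qquad \max\{\sqrt t,\sqrt{N/t}\},
\]
up to logarithmic factors. The first bound comes from the SVD, and the second
from optimizing a single function. For the third, we regard dual certificates
for the functions as a weighted bipartite graph between functions and rows, and
we optimize over the neighborhood of each row. The least of the three bounds is
at most $N^{1/3}$, which gives the ratio $N^{1/2+1/6}$.

\subsection{Related Work}

For $1\le p<2$, Song, Woodruff, and Zhong~\cite{SWZ} obtain ratio
$\poly(k)\log m$ in polynomial time with rank $k$. Mahankali and
Woodruff~\cite[Appendix~C]{MW} remove the dependence on the dimensions and
obtain $\poly(k)$. These results and~\cite{CGKLPW} are the closest to ours. Dan,
Wang, Zhang, Zhou, and Ravikumar~\cite{DWZZR} sharpen the analysis of the
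algorithms of~\cite{CGKLPW}.

Better ratios are available with more rank or more time. With
$\tilde O(k\log m)$ columns of $A$, ratio $\tilde O(k^{|1/p-1/2|})$ is
achievable in polynomial time; see~\cite{MW} for $p<2$ and Woodruff and
Yasuda~\cite{WY} for $p>2$. For constant $k$ there are approximation schemes,
due to Ban et al.~\cite{BBBKLW} for $0<p<2$ and to Anderson, Bakshi, and
Hopkins~\cite{ABH} for even $p$. For $1<p<2$, a constant ratio requires time
$2^{k^{\Omega(1)}}$ under the small set expansion and exponential time
hypotheses~\cite{BBBKLW}.

Several of our tools come from earlier work. Passing from $\ell_p$ to a weighted
$\ell_2$ norm is the classical change of density~\cite{Maurey}, which is used
algorithmically in, for example,~\cite{Tropp,CP,WY}. A mixed $\ell_p(\ell_2)$
norm serves as a proxy for the entrywise norm in~\cite{JLLMW}. Guessing one
vertex of the optimum and restricting to its neighborhood is a standard step for
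densest $k$-subgraph~\cite{FKP,BCCFV} and minimum $k$-union~\cite{CDM}. We adapt
that step to a setting in which no graph is given. Finally, we use the online
gradient method of Zinkevich~\cite{Zinkevich}, the perceptron argument, and the
$\ell_p$ subspace embeddings of Cohen and Peng~\cite{CP}.

\section{Background}

We follow the notation of~\cite{CGKLPW}. The entrywise $p$-norm of a matrix $M$
is $|M|_p$, so $|M|_2$ is the Frobenius norm. The problem \lra{} is to minimize
$|A-Z|_p$ over matrices $Z$ of rank at most $k$, and its optimal value is
$\opt_{k,p}(A)$. We write $A=A^\star+\Delta$, where $A^\star$ is an optimal
solution. We assume $\Delta\ne0$, as otherwise we can output $A$.

Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values of $M$, padded
with zeros, and let $\|M\|=\sigma_1(M)$. Let $M^+$ be the pseudoinverse, and let
$|M|_{p,2}$ be the $\ell_p$ norm of the vector of Euclidean row norms of $M$.
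Throughout, $p\in[1,2)$ is fixed and
\[
\theta=\frac1p-\frac12\in\Big(0,\frac12\Big],\qquad
r=\frac1{2\theta}=\frac p{2-p}\ge1 .
\]
The constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ depend only on $p$. We
work with real arithmetic, and treat the SVD and Euclidean projection onto an
explicit convex set as polynomial-time primitives.

A \emph{weight vector} is a vector with positive entries that sum to one. Let
$D_w$ be the diagonal matrix with diagonal $w$. For weight vectors $w$ and $v$
define
\[
M[w,v]=D_w^{-\theta}MD_v^{-\theta},\qquad
\hs_j(M)=\inf_{w,v}\sigma_j(M[w,v]).
\]
Since $p\theta=1-p/2$, H\"older's inequality gives, for $M\in\R^{n\times m}$,
\begin{equation}\label{eq:holder}
|M|_p\le|M[w,v]|_2,\qquad |M|_{p,2}\le|D_w^{-\theta}M|_2,\qquad
|M|_p\le m^\theta|M|_{p,2}.
\end{equation}

\begin{definition}[Compressibility]
For $\delta>0$, a matrix $M$ is \emph{$(k,\delta)$-compressible} if
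$\hs_{k+j}(M)\le\delta j^{\theta-1/2}$ for all integers $j\ge1$.
\end{definition}

The following observation is our only use of the entrywise bound on $\Delta$.

\begin{lemma}\label{lem:decay}
There are weight vectors $w,v$ such that
$\sigma_j(\Delta[w,v])\le3|\Delta|_p\,j^{\theta-1/2}$ for all $j\ge1$. In
particular, $A$ is $(k,3\opt_{k,p}(A))$-compressible.
\end{lemma}

\begin{proof}
Scale so that $|\Delta|_p=1$, and put $\pi_{ab}=|\Delta_{ab}|^p$. Let
$w_a=\frac12(\frac1n+\sum_b\pi_{ab})$ and $v_b=\frac12(\frac1m+\sum_a\pi_{ab})$.
With $\xi_{ab}=\pi_{ab}/(w_av_b)$, the $(a,b)$ entry of $\Delta[w,v]$ has
absolute value $\pi_{ab}^{1/2}\xi_{ab}^\theta$. Write $\Delta[w,v]=E+E'$, where
$E$ keeps the entries with $\xi_{ab}\le j$. Then $|E|_2\le j^\theta$, so
$\sigma_j(E)\le j^{\theta-1/2}$. The other entries satisfy
$|E'_{ab}|\le j^{\theta-1/2}\pi_{ab}/\sqrt{w_av_b}$. For unit vectors $x,y$,
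\[
\sum_{a,b}\frac{\pi_{ab}|x_ay_b|}{\sqrt{w_av_b}}
\le\Big(\sum_{a,b}\frac{\pi_{ab}x_a^2}{w_a}\Big)^{1/2}
\Big(\sum_{a,b}\frac{\pi_{ab}y_b^2}{v_b}\Big)^{1/2}\le2 .
\]
Hence $\|E'\|\le2j^{\theta-1/2}$, which proves the first claim. The second
follows because $A^\star[w,v]$ has rank at most $k$.
\end{proof}

\section{A $\poly(N)$-time algorithm for a selection problem}

In this section we give the subroutine that finds row weights. Call a
nonnegative function $h$ on $\R^N_{>0}$ \emph{admissible} if it is
differentiable, concave, nondecreasing in each coordinate, and positively
homogeneous of degree one. For such a function and all positive $w,w'$,
\begin{equation}\label{eq:euler}
\nabla h(w)\ge0,\qquad \ip{\nabla h(w)}{w}=h(w),\qquad
h(w')\le\ip{\nabla h(w)}{w'}.
\end{equation}
We are given admissible functions $h_1,\dots,h_{2N}$, whose values and gradients
can be computed in polynomial time, and an integer $1\le t\le N$. Let
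$\Top_t(w)$ be the sum of the $t$ largest values among the $h_i(w)$. We want a
weight vector for which $\Top_t(w)$ is large. The function $\Top_t$ need not be
concave, but it dominates a family of concave functions:
\begin{equation}\label{eq:frac}
\sum_iy_ih_i(w)\le\Top_t(w)\qquad
\text{for all } y\in[0,1]^{2N}\text{ with }\sum_iy_i\le t .
\end{equation}
We first show how to approximately maximize one of these, with a certificate.

\begin{lemma}\label{lem:cert}
Given $y\in[0,1]^{2N}$, let $H=\sum_iy_ih_i$. In polynomial time one can find a
weight vector $w$ and vectors $c_1,\dots,c_{2N}\in\R^N_{\ge0}$ such that
\begin{enumerate}
\item[(a)] $h_i(w')\le\ip{c_i}{w'}$ for every $i$ and every positive $w'$;
\item[(b)] $\sum_iy_ic_i(a)\le4H(w)$ for every $a\in[N]$.
\end{enumerate}
In particular, $H(w')\le4H(w)$ for every weight vector $w'$.
\end{lemma}

\begin{proof}
Let $u$ be the uniform weight vector, and let $K$ be the set of weight vectors
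$z\ge u/2$. For $z\in K$ we have $z\le Nu$, so~\eqref{eq:euler} gives
\[
|\nabla H(z)|_2\le|\nabla H(z)|_1\le2NH(z)\le2N^2H(u)=:G .
\]
If $G=0$, take $w=u$ and $c_i=\nabla h_i(u)$. Otherwise let $R=16N^4$ and
$\eta=2/(G\sqrt R)$. Put $z_1=u$, and let $z_{j+1}$ be the projection of
$z_j+\eta\nabla H(z_j)$ onto $K$. As in~\cite{Zinkevich}, every $z\in K$
satisfies
\[
|z_{j+1}-z|_2^2\le|z_j-z|_2^2-2\eta\ip{\nabla H(z_j)}{z-z_j}+\eta^2G^2 .
\]
Summing over $j$ and using $|z_1-z|_2\le2$, we get
\[
\frac1R\sum_{j=1}^R\ip{\nabla H(z_j)}{z-z_j}\le\frac{2G}{\sqrt R}=H(u).
\]
Let $w$ maximize $H$ among $z_1,\dots,z_R$, and let
$c_i=\frac1R\sum_{j=1}^R\nabla h_i(z_j)$. By~\eqref{eq:euler}, property (a)
holds, and $\ip{\sum_iy_ic_i}{z}\le2H(w)$ for all $z\in K$. Taking
$z=(e_a+u)/2$ gives (b).
\end{proof}

Algorithm~\ref{alg:select} uses the certificates from a first round to choose
the vectors $y$ for a second round.

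\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE Admissible functions $h_1,\dots,h_{2N}$ and an integer $1\le t\le N$
\ENSURE A weight vector
\STATE Partition $[2N]$ into $b=\lceil2N/t\rceil$ groups of size at most $t$.
Let $\kappa=\min\{1,t/b\}$.
\STATE For each group, apply Lemma~\ref{lem:cert} to its indicator vector, and
keep $c_i$ for the indices $i$ in that group.
\STATE Let $\Lambda$ be the largest value of $\Top_t$ among the weight vectors
found. If $\Lambda=0$, return any of them.
\STATE For each $a\in[N]$, apply Lemma~\ref{lem:cert} to the vector $y^a$ given
by $y^a_i=\kappa c_i(a)/(4\Lambda)$, with $c_i$ from Step 2.
\STATE Return the weight vector with the largest $\Top_t$ among those found in
Steps 2 and 4.
\end{algorithmic}
\caption{\label{alg:select}Selecting row weights.}
\end{algorithm}

\begin{theorem}\label{thm:select}
Algorithm~\ref{alg:select} runs in polynomial time. For every weight vector
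$w^\star$, its output $w$ satisfies
\[
\Top_t(w)\ge\frac14\max_ih_i(w^\star)\qquad\text{and}\qquad
\Top_t(w)\ge\frac17\min\Big\{1,\frac t{\sqrt N}\Big\}
\Big(\sum_ih_i(w^\star)^2\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cert}(b) and~\eqref{eq:frac}, the sum of $c_i(a)$ over any one
group is at most $4\Lambda$, for every $a$. Thus
$h_i(w^\star)\le\ip{c_i}{w^\star}\le4\Lambda$. This proves the first bound and
settles the case $\Lambda=0$.

It also follows that $y^a\in[0,1]^{2N}$ and $\sum_iy^a_i\le\kappa b\le t$.
Lemma~\ref{lem:cert} and~\eqref{eq:frac} therefore give
$\sum_iy^a_ih_i(w^\star)\le4\Top_t(w)$ for every $a$. Averaging with weights
$w^\star_a$, we obtain
\[
4\Top_t(w)\ge\frac\kappa{4\Lambda}\sum_i\ip{c_i}{w^\star}\,h_i(w^\star)
\ge\frac\kappa{4\Lambda}\sum_ih_i(w^\star)^2 .
\]
Now $\Lambda\le\Top_t(w)$, and $\kappa\ge\frac13\min\{1,t^2/N\}$ because
$b\le3N/t$. Since $4\sqrt3<7$, the second bound follows.
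\end{proof}

\section{An $\tilde O(N^{\alpha_p})$-approximation to \lra{} for $N\times N$
matrices}

In this section $M\in\R^{N\times N}$ is $(k,\delta)$-compressible and $N\ge2$.
The algorithm does not need to know $\delta$. It maintains a subspace
$L\subseteq\R^N$ and shrinks it until $\dim L=k$. We first analyze a single
step, in which $\dim L=k+t$ for some $t\ge1$.

\subsection{The existence of many good test vectors}\label{sec:test}

Let $\Pi$ be the orthogonal projection onto $L$, and let $\sigma$ be the minimum
of $|Mx|_2$ over unit vectors $x\in L$. Suppose $\sigma>0$, and divide $M$ and
$\delta$ by $\sigma$, so that $\sigma=1$. Then $B=(M\Pi)^+$ has range $L$ and
norm one, and $BMx=x$ for $x\in L$. Define $2N$ \emph{test vectors} in $L$ by
\[
\phi_a=\Pi e_a,\qquad \phi_{N+a}=Be_a\qquad(a\in[N]).
\]
They satisfy
\begin{equation}\label{eq:bessel}
\sum_i\phi_i\phi_i^T=\Pi+BB^T\preceq2I .
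\end{equation}
For a positive vector $w\in\R^N$ let
\[
Q(w)=(\Pi M^TD_w^{-2\theta}M\Pi)^+,\qquad f_i(w)=\phi_i^TQ(w)\phi_i,\qquad
h_i(w)=f_i(w)^r .
\]
The formula for the minimum-norm solution of a linear system gives
\begin{equation}\label{eq:dual}
f_i(w)=\min\Big\{\sum_aw_a^{1/r}z_a^2\ :\ \Pi M^Tz=\phi_i\Big\}.
\end{equation}
For fixed $z$, the function $(\sum_aw_a^{1/r}z_a^2)^r$ is nondecreasing and
homogeneous of degree one in $w$. It is also concave, because $1/r\le1$. These
properties pass to the minimum. The matrix $Q(w)$ is smooth in $w$, since its
range is always $L$. Hence the $h_i$ are admissible, and their values and
gradients are given by explicit matrix formulas.

We now show that compressibility forces many of the $f_i$ to be large at one
common weight vector.

\begin{lemma}\label{lem:exist}
Let $\lambda=2\delta t^{\theta-1/2}$ and suppose $\lambda^r\le N$. There are a
weight vector $w^\star$, an integer $s$ with $t\le s\le8(2\lambda)^r$, and a set
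$J\subseteq[2N]$ with $|J|\le s$, such that
\[
\frac1s\sum_{i\in J}f_i(w^\star)\gtrsim
\frac{t\,(s/t)^{2\theta-1}}{\delta^2\log N}.
\]
\end{lemma}

\begin{proof}
Let $j=\lceil t/2\rceil$. Then
$\hs_{k+j}(M)\le\sqrt2\,\delta t^{\theta-1/2}<\lambda$. So there are weight
vectors $w^\star,v^\star$ and a subspace of $\R^N$ of codimension at most
$k+j-1$ on which
\begin{equation}\label{eq:hidden}
|D_{w^\star}^{-\theta}Mx|_2\le\lambda|D_{v^\star}^\theta x|_2 .
\end{equation}
Its intersection with $L$ has dimension at least $t-j+1>t/2$. Let
$q=(v^\star,w^\star)\in\R^{2N}$. Since $\sum_iq_i=2$, fewer than $t/4$ indices
have $q_i>8/t$. Impose $\ip{\phi_i}x=0$ for each such index. This leaves a
subspace of $L$ of dimension $d\ge t/4$ on which~\eqref{eq:hidden} holds. As $M$
is injective on $L$, this subspace has a basis $x_1,\dots,x_d$ for which the
vectors $D_{w^\star}^{-\theta}Mx_l$ are orthonormal. Put
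\[
\beta_i=\sum_{l=1}^d\ip{\phi_i}{x_l}^2,\qquad \tau=\sum_{l=1}^d|x_l|_2^2 .
\]
By construction $\beta_i=0$ when $q_i>8/t$. If $z$ attains~\eqref{eq:dual} at
$w^\star$, then
$\ip{\phi_i}{x_l}=\ip{D_{w^\star}^\theta z}{D_{w^\star}^{-\theta}Mx_l}$, so
Bessel's inequality gives $\beta_i\le f_i(w^\star)$.

Squaring~\eqref{eq:hidden} and summing over the basis gives
\[
d\le\lambda^2\sum_{a=1}^Nq_a^{2\theta}\beta_a .
\]
Next, $x_l=BMx_l$ and the Cauchy--Schwarz inequality give
\[
\tau=\sum_{l,a}(Mx_l)_a\ip{\phi_{N+a}}{x_l}
\le\sqrt d\,\Big(\sum_{a=1}^Nq_{N+a}^{2\theta}\beta_{N+a}\Big)^{1/2}.
\]
Together, these show that $\sum_iq_i^{2\theta}\beta_i\ge d/\lambda^2+\tau^2/d$.
By~\eqref{eq:bessel} we have $\sum_i\beta_i\le2\tau$. The indices with
$q_i\le(2\lambda)^{-r}$, that is, with $q_i^{2\theta}\le1/(2\lambda)$, therefore
contribute at most $\tau/\lambda\le\frac12(d/\lambda^2+\tau^2/d)$ to
$\sum_iq_i^{2\theta}\beta_i$. Hence
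\[
\sum_{i:\ (2\lambda)^{-r}<q_i\le8/t}q_i^{2\theta}f_i(w^\star)
\ge\frac d{2\lambda^2}\ge\frac t{8\lambda^2}.
\]
Split the indices in this sum into classes $J_s$ for $s=t,2t,4t,\dots$, where
$J_s$ holds those with $4/s<q_i\le8/s$. Then $|J_s|\le s$. A nonempty class has
$s\le8(2\lambda)^r\lesssim N$, so there are $O(\log N)$ nonempty classes. One of
them satisfies
\[
\sum_{i\in J_s}f_i(w^\star)\gtrsim\frac{ts^{2\theta}}{\lambda^2\log N}.
\]
Substituting $\lambda^2=4\delta^2t^{2\theta-1}$ completes the proof.
\end{proof}

\subsection{Finding cheap directions}

We consider the following \emph{candidates} for removal from $L$. Each is a
matrix with at most $t$ orthonormal columns in $L$, and each has a \emph{price}.
\begin{itemize}
\item \emph{Type I:} a unit vector $x\in L$ that minimizes $|Mx|_2$. Its price
is $N^\theta\sqrt t\,|Mx|_2$.
\item \emph{Type II} (only if $\sigma>0$): run Algorithm~\ref{alg:select} on the
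functions $h_i$ of Section~\ref{sec:test} to obtain $w$. For each $i\in[t]$,
take the matrix $X$ of $i$ leading orthonormal eigenvectors of $Q(w)$. Its price
is $(t/i)^{1/p}|MX|_{p,2}$.
\end{itemize}
To compare the bounds on these prices we need an elementary inequality. Let
\[
g=\max\Big\{\frac13,\ \frac{2r-1}{3r+1},\ \frac{r-1}{r+1}\Big\}.
\]
Substituting $r=p/(2-p)$ shows that $\theta(1+g)=\alpha_p$.

\begin{lemma}\label{lem:exponent}
For $t\ge1$ and $\xi\ge1$, let
\[
G_0=\frac N{t\xi^2},\qquad G_1=t\xi^{r-1},\qquad
G_2=\frac{G_1}{\sqrt{t\xi}\,\min\{1,t/\sqrt N\}}.
\]
Then $G=\min\{G_0,G_1,G_2\}$ is at most $N^g$.
\end{lemma}

\begin{proof}
If $t\le\sqrt N$ then $G_1G_2^2=N\xi^{3r-4}$. If $t\ge\sqrt N$ then
$G_0G_2^2=N\xi^{2r-5}\le N\xi^{3r-4}$. Also $G_0G_1=N\xi^{r-3}$. Thus in all
cases
\[
G^3\le N\xi^{3r-4}\qquad\text{and}\qquad G^2\le N\xi^{r-3}.
\]

{\bf Case: $r\le4/3$.} The first inequality gives $G\le N^{1/3}$.

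{\bf Case: $4/3\le r\le3$.} Raise the two inequalities to the powers $3-r$ and
$3r-4$, respectively, and multiply. This gives $G^{3r+1}\le N^{2r-1}$.

{\bf Case: $r\ge3$.} Here $G^{r+1}\le G_0^{r-1}G_1^2=N^{r-1}t^{3-r}\le N^{r-1}$.
\end{proof}

\begin{lemma}\label{lem:price}
Some candidate has price $O(\delta N^{\theta g}\log^{1/p}N)$.
\end{lemma}

\begin{proof}
If $\sigma=0$, the type I candidate has price zero. Otherwise we may assume
$\sigma=1$, since prices scale linearly with $M$. With
$\lambda=2\delta t^{\theta-1/2}$, the type I price is
\[
N^\theta\sqrt t=2\delta\,(Nt/\lambda^{2r})^\theta .
\]
If $\lambda^r>N$, this is at most $2\delta$ and we are done. Otherwise take
$w^\star,s,J$ from Lemma~\ref{lem:exist}, and put $\xi=s/t\ge1$. Since
$\lambda^r\gtrsim s$, the type I price is $O(\delta G_0^\theta)$.

We turn to type II. Let $F=\frac1s\sum_{i\in J}f_i(w^\star)$. As $|J|\le s$, we
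have $\max_ih_i(w^\star)\ge F^r$, and Jensen's inequality gives
$\sum_ih_i(w^\star)^2\ge sF^{2r}$. By Theorem~\ref{thm:select},
\[
\Top_t(w)\gtrsim\rho F^r,\qquad\text{where }
\rho=\max\big\{1,\ \sqrt s\,\min\{1,t/\sqrt N\}\big\}.
\]
Let $\mu_1\ge\dots\ge\mu_t>0$ be the leading eigenvalues of $Q(w)$. Let $\Phi$
have as its columns the $t$ test vectors counted by $\Top_t(w)$.
By~\eqref{eq:bessel} we have $\|\Phi\|^2\le2$, so the $i$th eigenvalue of
$\Phi^TQ(w)\Phi$ is at most $2\mu_i$. The eigenvalues of this matrix majorize
its diagonal, and $r\ge1$. Therefore $\Top_t(w)\le2^r\sum_{i\le t}\mu_i^r$. As
$\sum_{i\le t}1/i\lesssim\log N$, some $i\in[t]$ satisfies
\[
i\mu_i^r\gtrsim\rho F^r/\log N .
\]
Let $X$ be the candidate for this $i$. By~\eqref{eq:holder},
\[
|MX|_{p,2}^2\le|D_w^{-\theta}MX|_2^2=\sum_{l\le i}\frac1{\mu_l}\le\frac i{\mu_i}.
\]
Using $1/p=1/2+\theta$ and $r\theta=1/2$, the price of $X$ is at most
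\[
t^{1/2+\theta}(i\mu_i^r)^{-\theta}
\lesssim t^{1/2+\theta}F^{-1/2}\rho^{-\theta}\log^\theta N
\lesssim\delta\Big(\frac{t\xi^{r-1}}\rho\Big)^\theta\log^{1/p}N .
\]
The last step uses the bound $F\gtrsim t\xi^{2\theta-1}/(\delta^2\log N)$ from
Lemma~\ref{lem:exist}. Finally, $t\xi^{r-1}/\rho=\min\{G_1,G_2\}$, so
Lemma~\ref{lem:exponent} completes the proof.
\end{proof}

\subsection{Discarding $N-k$ directions}

The prices are chosen so that the costs of successive steps form a harmonic sum,
as in the greedy algorithm for set cover.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE A matrix $M\in\R^{N\times N}$ and an integer $k$
\ENSURE A matrix of rank at most $k$
\STATE $L\leftarrow\R^N$
\WHILE{$\dim L>k$}
\STATE Compute the candidates for $L$, with $t=\dim L-k$, and let $X$ be one of
least price.
\STATE $L\leftarrow\{x\in L: X^Tx=0\}$
\ENDWHILE
\STATE Return $M\Pi$, where $\Pi$ is the orthogonal projection onto $L$.
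\end{algorithmic}
\caption{\label{alg:greedy}A rank-$k$ approximation of an $N\times N$ matrix.}
\end{algorithm}

\begin{theorem}\label{thm:small}
Algorithm~\ref{alg:greedy} is deterministic and runs in time $\poly(N)$. Its
output $M'$ has rank at most $k$, and the row and column spaces of $M'$ lie in
those of $M$. If $M$ is $(k,\delta)$-compressible, then
\[
|M-M'|_p\lesssim\delta N^{\alpha_p}\log^{2/p}N .
\]
\end{theorem}

\begin{proof}
There are at most $N$ iterations, and the claims about the rank and the column
space are immediate. As long as $L$ contains a nonzero vector of $\ker M$, the
algorithm removes such a vector. So either it removes only vectors of $\ker M$,
in which case $M'=M$, or the final $L$ lies in the row space of $M$. This proves
the claim about the row space.

Let $P=O(\delta N^{\theta g}\log^{1/p}N)$ be the bound of
Lemma~\ref{lem:price}, and let $\mathcal H=\sum_{j\le N}1/j$. A step that
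removes $i$ directions replaces $t$ by $t-i$, so the sum of $i/t$ over all steps
is at most $\mathcal H$. Let $X_{\rm I}$ and $X_{\rm II}$ collect the directions
removed in steps of the two types. By~\eqref{eq:holder} with uniform weights,
\[
|MX_{\rm I}|_{p,2}^2\le N^{2\theta}|MX_{\rm I}|_2^2
\le\sum_{\text{type I steps}}\frac{P^2}t\le P^2\mathcal H .
\]
Since $x\mapsto x^{p/2}$ is subadditive,
\[
|MX_{\rm II}|_{p,2}^p\le\sum_{\text{type II steps}}|MX|_{p,2}^p
\le\sum_{\text{type II steps}}\frac it\,P^p\le P^p\mathcal H .
\]
The columns of $W=[X_{\rm I}\ X_{\rm II}]$ form an orthonormal basis of
$L^\perp$. Hence $M-M'=MWW^T$, and this matrix has the same row norms as $MW$.
By~\eqref{eq:holder} and the triangle inequality,
\[
|M-M'|_p\le N^\theta|MW|_{p,2}
\le N^\theta P\,(\mathcal H^{1/2}+\mathcal H^{1/p})
\lesssim\delta N^{\theta(1+g)}\log^{2/p}N .\qedhere
\]
\end{proof}

\section{A $\poly(nm)$-time $\tilde O(k^{\alpha_p})$-approximation to \lra}

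We now reduce an arbitrary input to a matrix of order $N=\tilde O(k)$. We first
lower the rank to $4k$ and then lower the dimensions. Each step loses only a
constant factor in compressibility. From here on, $\delta=\opt_{k,p}(A)$.

\subsection{A bi-criteria step}

\begin{lemma}\label{lem:scale}
Given $A$ and an integer $d\ge1$, one can find in time $\poly(nm)$ weight
vectors $w,v$ such that $\sigma_{2d}(A[w,v])\le8\,\hs_{d+1}(A)$.
\end{lemma}

\begin{proof}
We may assume that $A$ has rank at least $2d$. Let $\eta=1/(n+m)$. Let $K$ be
the convex set of pairs $z=(z',z'')\in\R^n\times\R^m$ whose entries are all at
least $\eta$ and that satisfy $|z'|_r\le2$ and $|z''|_r\le2$. For $z\in K$ put
$A_z=D_{z'}^{-1/2}AD_{z''}^{-1/2}$. Let $\tilde U,\tilde V$ hold the leading
$2d$ left and right singular vectors of $A_z$, and put
$U=D_{z'}^{-1/2}\tilde U$ and $V=D_{z''}^{-1/2}\tilde V$. Let
$\gamma\in\R^{n+m}$ list the squared row norms of $U$ and then of $V$. Then
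\[
U^TAV=\mathrm{diag}(\sigma_1(A_z),\dots,\sigma_{2d}(A_z)),\qquad
\ip\gamma z=4d .
\]
The algorithm starts with all entries of $z$ equal to $\eta$. It repeatedly
replaces $z$ by the projection of $z+\eta\gamma/|\gamma|_2$ onto $K$. Among the
first $4(n+m)^3+1$ iterates it keeps the one with the least $\sigma_{2d}(A_z)$.

Fix any $\lambda>\hs_{d+1}(A)$, and take weight vectors $w^\star,v^\star$ with
$\sigma_{d+1}(A[w^\star,v^\star])\le\lambda$. Raise the entries of
$(w^\star,v^\star)$ to the power $1/r$ and add $\eta$ to each. This gives a
point $y=(y',y'')\in K$ with $\sigma_{d+1}(A_y)\le\lambda$. Thus there is a
matrix $E$ such that $A-E$ has rank at most $d$ and
$\|D_{y'}^{-1/2}ED_{y''}^{-1/2}\|\le\lambda$. At any iterate, $U^TEV$ differs
from $U^TAV$ by a matrix of rank at most $d$. It therefore has $d$ singular
values that are at least $\sigma_{2d}(A_z)$. Writing $\|\cdot\|_*$ for the sum
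of the singular values, we get
\[
d\,\sigma_{2d}(A_z)\le\|U^TEV\|_*
\le\lambda\,|D_{y'}^{1/2}U|_2\,|D_{y''}^{1/2}V|_2\le\frac\lambda2\ip\gamma y .
\]
If $\sigma_{2d}(A_z)\ge4\lambda$, then $\ip\gamma y\ge8d$, and so
$\ip\gamma{y-z}\ge\ip\gamma z\ge\eta|\gamma|_2$. The next step then decreases
$|z-y|_2^2$ by at least $\eta^2$. Initially $|z-y|_2^2\le4(n+m)$. Hence the
iterate that is kept has $\sigma_{2d}(A_z)<4\lambda$.

For this iterate let $w_a=(z'_a/|z'|_r)^r$ and $v_b=(z''_b/|z''|_r)^r$. Then
$A[w,v]=(|z'|_r|z''|_r)^{1/2}A_z$, so $\sigma_{2d}(A[w,v])\le8\lambda$. The
algorithm does not depend on $\lambda$, so we may let $\lambda$ decrease to
$\hs_{d+1}(A)$.
\end{proof}

\begin{lemma}\label{lem:bicriteria}
In time $\poly(nm)$ one can find a $(k,O(\delta))$-compressible matrix $Y$ of
rank at most $4k$ such that $|A-Y|_p\lesssim k^\theta\delta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scale} with $d=2k$, and define $Y$ by letting $Y[w,v]$ be
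the rank-$4k$ truncated SVD of $A[w,v]$. By Lemma~\ref{lem:decay},
\[
\|(A-Y)[w,v]\|\le8\,\hs_{2k+1}(A)\le24\,\delta k^{\theta-1/2}.
\]
Let $(\bar w,\bar v)$ be the average of $(w,v)$ and the pair given by
Lemma~\ref{lem:decay}. Passing from either pair to the average increases each
singular value by a factor of at most $2^{2\theta}\le2$. The matrix
$R=Y-A^\star=\Delta-(A-Y)$ has rank at most $5k$, and for $j\le5k$,
\[
\sigma_j(R[\bar w,\bar v])\le6\,\delta j^{\theta-1/2}+48\,\delta k^{\theta-1/2}
\le114\,\delta j^{\theta-1/2}.
\]
For $j>5k$ the left side is zero. Since $A^\star$ has rank at most $k$, it
follows that $Y$ is $(k,114\delta)$-compressible. Moreover,
by~\eqref{eq:holder},
\[
|A-Y|_p\le\delta+|R[\bar w,\bar v]|_2
\le\delta+114\,\delta\Big(\sum_{j\le5k}j^{2\theta-1}\Big)^{1/2}
\lesssim k^\theta\delta .\qedhere
\]
\end{proof}

\subsection{Reducing the dimensions}

We use the following consequence of Lewis weight sampling.

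\begin{lemma}[Cohen and Peng~\cite{CP}]\label{lem:embed}
Given $U\in\R^{n\times d}$, one can sample in polynomial time a matrix $S$ with
$O(d\log^2(2d))$ rows such that, with probability at least $19/20$,
\[
\tfrac12|Ux|_p\le|SUx|_p\le2|Ux|_p\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

To see that such an embedding preserves compressibility, we need a classical
factorization theorem of Grothendieck and Maurey (see~\cite{Maurey}). We include
a proof of the form that we use.

\begin{lemma}\label{lem:maurey}
Suppose $F\in\R^{N\times d}$ satisfies $|Fx|_p\le|x|_2$ for all $x$. Then
$\|D_w^{-\theta}F\|\le2$ for some weight vector $w$.
\end{lemma}

\begin{proof}
We may assume $F\ne0$. Let the vectors $u_a$ be the nonzero rows of $F$. Let $C$
maximize $\sum_a(u_a^TCu_a)^{p/2}$ over positive semidefinite matrices of trace
one, and let $\Psi$ be the maximum. For a centered Gaussian vector $x$ with
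covariance $C$,
\[
(2/\pi)^{p/2}\,\Psi\le{\bf E}|Fx|_p^p\le{\bf E}|x|_2^p\le1 .
\]
Each $u_a^TCu_a$ is positive. Otherwise, replacing $C$ by
$(1-\epsilon)C+\epsilon I/d$ would gain order $\epsilon^{p/2}$ and lose only
order $\epsilon$. The first-order condition in the direction of $xx^T$, for a
unit vector $x$, reads
\[
\sum_a(u_a^TCu_a)^{p/2-1}\ip{u_a}x^2\le\Psi .
\]
With $w'_a=(u_a^TCu_a)^{p/2}/\Psi$, this becomes
$\sum_a(w'_a)^{-2\theta}\ip{u_a}x^2\le\Psi^{2/p}\le\pi/2$. Extend $w'$ by zeros,
and let $w$ be its average with the uniform weight vector. Then
$\|D_w^{-\theta}F\|^2\le\pi<4$.
\end{proof}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE A matrix $A\in\R^{n\times m}$ and an integer $k\ge1$
\ENSURE A matrix $Z$ of rank at most $k$
\STATE Compute $Y$ by Lemma~\ref{lem:bicriteria}, and write $Y=UV^T$ with $U,V$
of full column rank.
\STATE Apply Lemma~\ref{lem:embed} to $U$ and $V$ to obtain $S$ and $T$. Pad
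them with zero rows so that both have $N$ rows, where
$2\le N=O(k\log^2(2k))$.
\STATE Run Algorithm~\ref{alg:greedy} on $M=SYT^T$ to obtain $M'$.
\STATE Return $Z=UCV^T$, where $C=(SU)^+M'((TV)^+)^T$.
\end{algorithmic}
\caption{\label{alg:main}An $\tilde O(k^{\alpha_p})$-approximation to \lra.}
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $1\le p<2$, and let $\alpha_p$ be as in~\eqref{eq:alpha}. For every
$A\in\R^{n\times m}$ and every $1\le k\le\min\{n,m\}$, Algorithm~\ref{alg:main}
runs in time $\poly(nm)$ and returns a matrix $Z$ of rank at most $k$. With
probability at least $9/10$,
\[
|A-Z|_p\le O\big(k^{\alpha_p}\log^4(2k)\big)\cdot\opt_{k,p}(A).
\]
\end{theorem}

\begin{proof}
Every step takes polynomial time, and the rank of $Z$ is at most that of $M'$.
With probability at least $9/10$ both embeddings succeed, and we condition on
this event.

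We first show that $M$ is $(k,O(\delta))$-compressible. Take any weight vectors
$w,v$, and let $Y[w,v]=\tilde U\Sigma\tilde V^T$ be a compact SVD. The columns
of $D_w^\theta\tilde U$ lie in the column space of $Y$. So by
Lemma~\ref{lem:embed} and~\eqref{eq:holder},
\[
|SD_w^\theta\tilde Ux|_p\le2|D_w^\theta\tilde Ux|_p\le2|x|_2\qquad
\text{for all }x .
\]
By Lemma~\ref{lem:maurey} there is a weight vector $w'$ with
$\|D_{w'}^{-\theta}SD_w^\theta\tilde U\|\le4$. In the same way there is a weight
vector $v'$ with $\|D_{v'}^{-\theta}TD_v^\theta\tilde V\|\le4$. Since
\[
M[w',v']=(D_{w'}^{-\theta}SD_w^\theta\tilde U)\,\Sigma\,
(D_{v'}^{-\theta}TD_v^\theta\tilde V)^T,
\]
we get $\hs_j(M)\le16\,\sigma_j(Y[w,v])$ for all $j$. Taking the infimum over
$w,v$ gives $\hs_j(M)\le16\,\hs_j(Y)$, and the claim follows from
Lemma~\ref{lem:bicriteria}.

The matrices $SU$ and $TV$ have full column rank. By Theorem~\ref{thm:small},
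the row and column spaces of $M'$ lie in those of $M=(SU)(TV)^T$. Hence
$M'=(SU)C(TV)^T$. Applying the guarantee for $S$ to each column, and then the
guarantee for $T$ to each row, we obtain
\[
|Y-Z|_p=|U(I-C)V^T|_p\le4\,|SU(I-C)V^TT^T|_p=4\,|M-M'|_p .
\]
Lemma~\ref{lem:bicriteria} and Theorem~\ref{thm:small} now give
\[
|A-Z|_p\lesssim\big(k^\theta+N^{\alpha_p}\log^{2/p}N\big)\,\delta .
\]
The theorem follows because $\theta\le\alpha_p\le2/3$ and $N=O(k\log^2(2k))$.
\end{proof}

\section{Conclusions}

We gave a polynomial-time $\tilde O(k^{\alpha_p})$-approximation for entrywise
$\ell_p$ low-rank approximation with $1\le p<2$ and output rank at most $k$,
where $\alpha_1=2/3$. The result is theoretical. We have not optimized the
running time or run experiments, and the output need not be spanned by $k$
columns of the input.

We do not know whether $\alpha_p$ is optimal. It is larger than the exponent
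$1/p-1/2$ that is achievable with extra rank~\cite{MW}. Our selection step looks
at a single neighborhood, whereas algorithms for minimum $k$-union combine
several such steps~\cite{CDM}. An analogue of those algorithms for concave
functions might lower the exponent further. Whether $\tilde O(\sqrt k)$ is
achievable for $p=1$ in polynomial time, with no extra rank, remains open.

\end{document}
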